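\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemmaA}{Lemma A}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ccF}{\mathscr{F}}
\newcommand{\ccP}{\mathscr{P}}
\newcommand{\ccG}{\mathscr{G}}
\newcommand{\ccQ}{\mathscr{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TS}{\mathcal{S}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\DeclareMathOperator*{\esup}{ess\,sup}

\title{Complete class and min-max properties of the\\
Shewhart test under unknown serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential change detection when the distribution of each nominal
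observation is known but the dependence between observations is not. Under a
constraint on the average period between false alarms, we prove that Shewhart
tests form an essentially complete class for Lorden's original delay
criterion: any detection rule can be replaced by a memoryless one that is at
least as fast against all post-change distributions simultaneously. This solves
the min-max problem exactly, for every false alarm period and every family of
alternatives. For a single alternative the optimum rule is unique, and the least
favorable nominal process is an explicit two-state hidden Markov model, which is
nearly independent when the threshold is large. We give companion results for
Pollak's criterion and for the time to the first false alarm. Finally, when the
joint law of $k$ consecutive observations is known, we show that a moving window
of length $k$ is optimum within a factor $k$, and asymptotically optimum for
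Gaussian shifts.
\end{abstract}

\section{Introduction}
Let $\{\xi_t\}_{t>0}$ be observations that arrive one at a time, and let
$\ccF_t=\sigma\{\xi_1,\ldots,\xi_t\}$. Up to and including an unknown instant
$\tau\ge0$ the process is in its nominal regime, in which each observation has
pdf $f_\infty$. The later observations are i.i.d.\ with pdf $f_0$ and independent
of the earlier ones. We write $\Pro_t,\Exp_t$ for probability and expectation when
$\tau=t$. The symbols $\Pro_\infty,\Exp_\infty$ refer to the case in which no
change occurs \emph{and} the observations are independent.

The speed of a stopping time $T$ is usually judged by the measure of Lorden
\cite{Lorden} or by that of Pollak \cite{Pollak},
\begin{align}
\cJ_{\rm L}(T)&=\sup_{t\ge0}\esup\Exp_t[T-t\,|\,\ccF_t,T>t],\label{eq:L}\\
\cJ_{\rm P}(T)&=\sup_{t\ge0}\Exp_t[T-t\,|\,T>t],\label{eq:P}
\end{align}
or, if $\tau$ has a prior, by Shiryaev's measure $\Exp[T-\tau\,|\,T>\tau]$
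\cite{Shiryaev}. Moustakides \cite{M86} proved that CUSUM minimizes \eqref{eq:L}
subject to $\Exp_\infty[T]\ge\gamma$. The minimum grows like $(\log\gamma)/I$,
where $I=\int f_0\log(f_0/f_\infty)$ \cite{Lorden}.

\subsection{What is known about the Shewhart test}\label{ssec:known}
The test of Shewhart \cite{Shewhart} consults only the current sample. With
$\ell_t=f_0(\xi_t)/f_\infty(\xi_t)$, it is
\begin{equation}
\TS=\inf\{t>0:\ell_t\ge\nu\}.\label{eq:S}
\end{equation}
Pollak and Krieger \cite{PK} and Moustakides \cite{M14} showed that $\TS$ is
optimum if average delay is replaced by the probability of stopping at the first
post-change sample. This criterion has since been studied for Markov data
\cite{M15} and for longer detection windows \cite{TH}.

For average delay itself, the known optimality is narrow. The rule $\TS$ solves
Lorden's problem when $\nu\le1$, because it then coincides with CUSUM
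\cite[Section~1.2]{M14}. Theorem~4.2 of \cite{M14} extends this to two post-change
pdfs, again for thresholds not exceeding 1. Both results confine $\gamma$ to a
bounded interval. For large $\gamma$, CUSUM is far quicker than $\TS$.

The advantage of CUSUM is, however, computed under independence, and serial
correlation has long been known to distort its false alarm period \cite{JB}.
The theory for dependent data mostly treats the dependence as known and is
asymptotic; see, e.g., Lai \cite{Lai98}. Robust formulations such as
\cite{UVM,Ramdas} leave the distributions uncertain but retain independence. For
mixing processes, performance bounds for a particular test are given in
\cite{CGSS}. We know of no earlier exact solution of Lorden's problem in which
the marginal is given and the dependence is unknown. We will see that in this
problem the restriction on $\gamma$ disappears, and with it the whole advantage
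of using past observations.

\subsection{False alarms without independence}\label{ssec:model}
All pdfs are taken with respect to one $\sigma$-finite measure on a standard
Borel space, and $f_\infty>0$. A detection rule has the form
\begin{equation}
T=\inf\{t>0:U_t\le h(\xi_1,\ldots,\xi_t)\},\label{eq:T}
\end{equation}
where $h$ is a measurable $[0,1]$-valued function of finite strings and the $U_t$
are i.i.d.\ uniform on $(0,1)$, independent of the observations. The rule is
\emph{nonrandomized} if $h$ takes only the values 0 and 1. For a measurable $g$
with values in $[0,1]$, the general Shewhart test is
$$
\TS_g=\inf\{t>0:U_t\le g(\xi_t)\}.
$$
A superscript $f$ indicates that the post-change pdf is $f$. Thus
$\cJ^f_{\rm L}(\TS_g)=1/\int gf$.

The conditional delay in \eqref{eq:L} does not involve the nominal law, which
enters only through its null sets. We keep the classical definition, with the
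essential supremum under $\Pro_\infty$. A supremum over all histories would give
the same min-max values and bounds, since it can only increase \eqref{eq:L} and
our upper bounds hold for every history.

Suppose $T$ is restarted from scratch after each alarm, as in \cite{Shiryaev},
and let $N_n$ count the alarms up to time $n$. If no change occurs and the
observations have law $\Pro$, the \emph{false alarm rate} is
$$
\cR_{\Pro}(T)=\limsup_{n\to\infty}\frac{\Exp_{\Pro}[N_n]}{n}.
$$
Its reciprocal is the average period between false alarms. Let $\ccP$ be the
class of stationary laws with marginal pdf $f_\infty$. Our problem is
\begin{equation}
\inf_T\cJ_{\rm L}(T);\quad\text{over all }T:~
\sup_{\Pro\in\ccP}\cR_{\Pro}(T)\le\frac1\gamma,\label{eq:problem}
\end{equation}
with $\gamma>1$. By the elementary renewal theorem
$\cR_{\Pro_\infty}(T)=1/\Exp_\infty[T]$. Hence \eqref{eq:problem} becomes precisely
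Lorden's problem if $\ccP$ is replaced by $\{\Pro_\infty\}$. Note also that
$\cR_{\Pro}(\TS_g)=\int gf_\infty$ for every $\Pro\in\ccP$.

Section~\ref{sec:lorden} solves \eqref{eq:problem} and contains our main result,
Theorem~\ref{th:complete}. Section~\ref{sec:other} turns to other measures of
delay and of false alarms, and Section~\ref{sec:k} to partial knowledge of the
dependence.

\section{Optimality with respect to Lorden's criterion}\label{sec:lorden}

\subsection{A least favorable nominal process}\label{ssec:saddle}
In this subsection we assume that $\ell_1$ has a continuous cdf under
$\Pro_\infty$. Select $\nu>0$ with $\Pro_\infty(\ell_1\ge\nu)=1/\gamma$ and set
\begin{equation}
\begin{gathered}
\beta=\Pro_0(\ell_1\ge\nu),\qquad
\varepsilon=\int(f_0-\nu f_\infty)^+=\beta-\frac\nu\gamma,\\
\theta=\int\min\Big\{\frac{f_0}\nu,f_\infty\Big\}=\frac{1-\varepsilon}\nu.
\end{gathered}\label{eq:param}
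\end{equation}
Both $\varepsilon$ and $\theta$ lie in $(0,1)$. We split the nominal pdf as
$f_\infty=\theta e_1+(1-\theta)e_0$, where
\begin{equation}
e_1=\frac{\min\{f_0/\nu,f_\infty\}}{\theta},\qquad
e_0=\frac{(f_\infty-f_0/\nu)^+}{1-\theta}.\label{eq:e}
\end{equation}
Let $\{Z_t\}$ be the stationary Markov chain on $\{0,1\}$ that moves from 0 to 1
with probability $r$ and from 1 to 0 with probability $\varepsilon(1-r)$, where
$r=\theta\varepsilon/(1-\theta+\theta\varepsilon)$. It is in state 1 with
probability $\theta$. Given the chain, let the $\xi_t$ be independent with pdfs
$e_{Z_t}$. The resulting law $\Pro^*$ of the observations belongs to $\ccP$.

Recall that the strong mixing coefficient $\alpha_n$ of a process is the supremum
of $|\Pro(A\cap B)-\Pro(A)\Pro(B)|$ over $t$, $A\in\ccF_t$ and
$B\in\sigma\{\xi_s:s\ge t+n\}$.

\begin{theorem}\label{th:saddle}
Let $\gamma>1$. Every rule with $\cR_{\Pro^*}(T)\le1/\gamma$ satisfies
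$$
\cJ_{\rm L}(T)\ge\frac1\beta=\cJ_{\rm L}(\TS),
$$
with equality only if $T=\TS$, $\Pro_\infty$-a.s. Hence the Shewhart test is the
unique solution of \eqref{eq:problem}, and it remains so if $\ccP$ is replaced by
any subclass containing $\Pro^*$. The mixing coefficients of $\Pro^*$ satisfy
\begin{equation}
\alpha_n\le\nu^{-1}(1-\varepsilon)^n,\quad n\ge1.\label{eq:mix}
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

In state 1 the nominal process imitates a change. It keeps up the imitation until
it would have to produce a sample that the marginal $f_\infty$ cannot supply often
enough. A rule that is quick after a real change must therefore raise alarms
during the imitations, and knowing $\Pro^*$ exactly does not help it.

Very little dependence is needed for this. If $\ell_1$ is unbounded, then
$\nu\to\infty$ as $\gamma\to\infty$. So even a guarantee that $\alpha_n\le\delta$
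at every lag, with $\delta>0$ as small as we please, leaves $\TS$ exactly optimum
for all large $\gamma$.

\vskip0.2cm
\textsc{Example 1:} Let the mean of a unit-variance Gaussian change from 0 to
$\mu>0$. Denote by $\Phi$ the standard Gaussian cdf and put
$z=\Phi^{-1}(1-1/\gamma)$. The optimum rule stops when $\xi_t\ge z$, and its delay
is $1/\Phi(\mu-z)$. It does not depend on $\mu$, so one chart is optimum for all
positive shifts. For $\mu=1$, the common CUSUM with log-likelihood threshold 5 has
delay about 10.4 and, under independence, a false alarm period of about 930. The
Shewhart test with the same delay has $\gamma\approx94$. Under the corresponding
$\Pro^*$, the period of this CUSUM is shorter than that of the Shewhart test.

\vskip0.2cm
\textsc{Example 2:} For large changes, optimality survives even when a polynomial
mixing rate is guaranteed. Let the variance of a zero-mean Gaussian change from 1
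to $\sigma^2>1$. From $\Phi(-x)\sim\Phi'(x)/x$ we obtain, as $\gamma\to\infty$,
$$
\nu=\gamma^{1-1/\sigma^2+o(1)},\qquad
\varepsilon\sim(1-\sigma^{-2})\beta=\gamma^{-1/\sigma^2+o(1)}.
$$
By \eqref{eq:mix}, $\sup_nn^\eta\alpha_n\le\nu^{-1}(\eta/\varepsilon)^\eta$, which
tends to 0 if $0<\eta<\sigma^2-1$. For such $\eta$ and any $C>0$, the Shewhart test
is therefore exactly optimum, for all large $\gamma$, over the laws in $\ccP$ with
$\alpha_n\le Cn^{-\eta}$.

\subsection{Shewhart tests form a complete class}
A sophisticated rule might lose to a different Shewhart test under each
alternative and still be a better compromise than any one of them. The next
theorem excludes this. It needs no continuity assumption.

\begin{theorem}\label{th:complete}
Let $T$ be any rule with $\sup_{\Pro\in\ccP}\cR_{\Pro}(T)\le1/\gamma$. There is a
Shewhart test $\TS_g$ that satisfies the same constraint and for which
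$$
\cJ^f_{\rm L}(\TS_g)\le\cJ^f_{\rm L}(T)\quad\text{for every post-change pdf }f.
$$
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Thus any rule, whether of CUSUM, EWMA, mixture or generalized likelihood ratio
type, is matched or beaten everywhere by a single memoryless chart once it is
calibrated without assumptions on the dependence. Designing a sequential detector
reduces to designing a test for one observation.

The closest result in spirit that we know of is nonsequential. Under arbitrary
dependence, averaging is essentially the only admissible way to merge e-values
(Vovk and Wang \cite{VW}, Wang \cite{Wang}). That statement involves neither
stopping times nor delays, and our proof does not use it.

\subsection{Multiple post-change probability measures}
Let $\ccQ$ be any family of post-change pdfs, finite or not, and consider
\begin{equation}
\inf_T\sup_{f\in\ccQ}\cJ^f_{\rm L}(T);\quad\text{over all }T:~
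\sup_{\Pro\in\ccP}\cR_{\Pro}(T)\le\frac1\gamma.\label{eq:multi}
\end{equation}

\begin{theorem}\label{th:multi}
For every $\gamma>1$ the following hold.

i) Among the functions $0\le g\le1$ with $\int gf_\infty\le1/\gamma$ there is one,
$g^*$, that maximizes $\inf_{f\in\ccQ}\int gf$. The test $\TS_{g^*}$ solves
\eqref{eq:multi}, and the optimum delay is the reciprocal of this maximum.

ii) Let $g$ be a most powerful test of level $1/\gamma$ for $f_\infty$ against a
mixture of $f^1,\ldots,f^K\in\ccQ$. If $\int gf^i=\inf_{f\in\ccQ}\int gf$ for each
$i$, then we may take $g^*=g$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For two alternatives, part ii) yields the mixture Shewhart test of
\cite[Theorem~4.1]{M14}. Under independence, that test is shown in \cite{M14} to
minimize the average delay for a limited range of $\gamma$. In \eqref{eq:multi} it
does so for all $\gamma$. For instance, the two-sided chart
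$|\xi_t|\ge\Phi^{-1}(1-1/(2\gamma))$ is exactly min-max for the Gaussian shifts
$|\mu|\ge\mu_0$, whatever $\mu_0>0$ and $\gamma$ may be.

\section{Other delay and false alarm measures}\label{sec:other}

\subsection{Pollak's criterion and the worst-case Shiryaev criterion}
Theorem~\ref{th:complete} makes use of the worst history allowed in \eqref{eq:L}.
We can dispense with this if only the long-run histogram of the nominal data is
known. Let $\overline{\ccP}\supset\ccP$ consist of the laws for which
$n^{-1}\sum_{t\le n}\Pro(\xi_t\in B)\to\int_Bf_\infty$ for every measurable $B$.
The rate of $\TS_g$ is still $\int gf_\infty$ throughout $\overline{\ccP}$.

\begin{theorem}\label{th:pollak}
Let $T$ be nonrandomized, with $\cR_{\Pro}(T)\le1/\gamma$ for all
$\Pro\in\overline{\ccP}$. There is a Shewhart test $\TS_g$ that satisfies the same
constraint and for which $\Exp_0^f[\TS_g]\le\Exp_0^f[T]$ for every pdf $f$.
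\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The conditional delay of $\TS_g$ is the same for every changetime and every
nominal law. On the other hand, $\Exp_0^f[T]$ is a lower bound for Pollak's measure
\eqref{eq:P}. It also bounds from below the supremum of Shiryaev's measure over
the geometric priors on $\{0,1,\ldots\}$, which include the point mass at 0. This
supremum is the average-delay counterpart of the criterion in
\cite[Section~2.2]{M14}. Consequently, over $\overline{\ccP}$, no nonrandomized
rule improves on the tests of Theorems~\ref{th:saddle} and \ref{th:multi} under
either criterion.

\subsection{The time to the first false alarm}
For dependent data, the mean time to the first false alarm need not equal the
average period between false alarms. Let
$$
\cA(T)=\inf_{\Pro}\Exp_{\Pro}[T],
$$
where the infimum is over all laws, stationary or not, under which every $\xi_t$
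has pdf $f_\infty$. For this measure we do not claim exact optimality, but we can
bound the possible improvement.

\begin{theorem}\label{th:first}
In the setting of Section~\ref{ssec:saddle}, let $\nu>1$. Every nonrandomized rule
with $\cJ_{\rm L}(T)\le\cJ_{\rm L}(\TS)$ satisfies
$$
\cA(T)\le\Big(1+\frac2\nu\Big)\cA(\TS).
$$
If $\ell_1$ is unbounded, then the infimum of $\cJ_{\rm L}(T)$ over nonrandomized
rules with $\cA(T)\ge\Gamma$ is attained, within a factor $1+o(1)$ as
$\Gamma\to\infty$, by the Shewhart test with $\gamma=2\Gamma$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Known distribution of $k$ consecutive observations}\label{sec:k}
Suppose now that we know the joint pdf $p>0$ of $k$ consecutive nominal
observations. It need not be a product, but its first $k-1$ and last $k-1$
coordinates must have the same marginal. Let $\ccP_k$ be the class of stationary
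laws with this $k$-dimensional pdf. We consider
\begin{equation}
\inf_T\cJ_{\rm L}(T);\quad\text{over all }T:~
\sup_{\Pro\in\ccP_k}\cR_{\Pro}(T)\le\frac1\gamma.\label{eq:problemk}
\end{equation}
For a function $g$ of $k$ observations with values in $[0,1]$, define the moving
window rule
$$
\TM_g=\inf\{t\ge k:A_t\text{ occurs}\},\qquad
A_t=\{U_t\le g(\xi_{t-k+1},\ldots,\xi_t)\}.
$$
It satisfies the constraint in \eqref{eq:problemk} whenever $\int gp\le1/\gamma$.
Write $f^{\otimes k}$ for the joint pdf of $k$ independent samples from $f$.

\begin{theorem}\label{th:k}
i) If $T$ satisfies the constraint in \eqref{eq:problemk}, there is a $g$ with
$\int gp\le1/\gamma$ such that, for every pdf $f$,
$$
\cJ^f_{\rm L}(T)\ge\frac1{\int gf^{\otimes k}}\ge\frac1k\,\cJ^f_{\rm L}(\TM_g).
$$

ii) Let $g$ be a most powerful test of level $1/\gamma$ for $p$ against
$f_0^{\otimes k}$. Let $\beta_k$ be its power and
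$\rho=\sum_{j=1}^{k-1}\Pro_0(A_{k+j}\,|\,A_k)$. The value $\cJ_k^*$ of
\eqref{eq:problemk} satisfies
\begin{equation}
\frac1{\beta_k}\le\cJ_k^*\le\cJ_{\rm L}(\TM_g)\le\frac1{\beta_k}
\min\Big\{k,\ \big(1+\sqrt{k\beta_k}\big)\big(1+2\rho+2\sqrt{k\beta_k}\big)\Big\}.
\label{eq:kbounds}
\end{equation}
In particular, $\TM_g$ is asymptotically optimum whenever $k\beta_k\to0$ and
$\rho\to0$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Within these factors, a detector gains nothing from a memory longer than the span
over which the nominal law is known.

\vskip0.2cm
\textsc{Example 3:} Return to Example~1, and suppose that any $k$ consecutive
nominal samples are known to be independent, so that $p=f_\infty^{\otimes k}$. Then
$\TM_g$ is the finite moving average chart \cite{Lai74,TBKN}, which stops when
$\xi_{t-k+1}+\cdots+\xi_t\ge z\sqrt k$, and $\beta_k=\Phi(\mu\sqrt k-z)$. Fix $k$
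and let $\gamma\to\infty$. Jointly Gaussian variables with correlation below 1 have
asymptotically independent tails, so $\rho\to0$. The moving average is therefore
asymptotically optimum for each $\mu>0$, and
$$
\cJ_k^*\sim\frac1{\Phi(\mu\sqrt k-z)}.
$$
Next let $k\sim c(\log\gamma)/I$, where $I=\mu^2/2$. Then
$$
\cJ_k^*=\gamma^{(1-\sqrt c)^2+o(1)}\quad\text{if }0<c<1,\qquad\quad
\cJ_k^*\sim\frac{\log\gamma}I\quad\text{if }c>1.
$$
The first statement follows from \eqref{eq:kbounds} and $z\sim\sqrt{2\log\gamma}$.
For the second, a window of length $\lceil c'(\log\gamma)/I\rceil$ with $1<c'<c$
has power tending to 1. This gives the upper bound on letting $c'\downarrow1$.
Lorden's lower bound applies because $\Pro_\infty\in\ccP_k$. So a logarithmic delay
requires knowledge of the joint nominal law over a span essentially as long as the
classical delay itself.

\vskip0.2cm
\textsc{Remark:} Theorem~\ref{th:saddle} also bears on the window criterion of
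\cite[Section~1.1]{M14}. Suppose $T$ is feasible for \eqref{eq:problem} and detects
the change within $m$ samples with conditional probability at least $J$, whatever
the history. Then $\cJ_{\rm L}(T)\le m/J$, and so $J\le m\beta$. The Shewhart test
achieves $1-(1-\beta)^m$. Since $\beta\to0$ as $\gamma\to\infty$, it is
asymptotically optimum for every fixed $m$.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first introduce a measure of how close a rule is to its next alarm. Fix a rule
\eqref{eq:T}, a pdf $f$ and a finite $D\ge\cJ^f_{\rm L}(T)$. For a string $H$,
possibly empty, let $d(H)$ be the expected number of further samples until the
alarm, when the rule has read $H$ without stopping and all further samples are
i.i.d.\ with pdf $f$. Conditioning on the next sample gives
$$
d(H)=1+\int\big(1-h(H,y)\big)\,d(H,y)\,f(y)\,dy,
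$$
with $0\cdot\infty=0$. When the rule is applied repeatedly, let $H_t$ be the string
observed after the last alarm and up to time $t$. It is empty if $t=0$ or if there
is an alarm at $t$. Define
$$
u_t=1-\frac{d(H_t)}D,\qquad
\phi_t(y)=1-\frac{\big(1-h(H_t,y)\big)\,d(H_t,y)}D.
$$

By \eqref{eq:L} and $f_\infty>0$, we have $1\le d\le D$ for almost every string
that the rule survives with positive probability. Hence, under any law whose
finite-dimensional distributions have densities, almost surely
\begin{equation}
0\le u_t\le1,\qquad 0\le\phi_t(y)\le1\ \text{ for a.e. }y,\qquad
\int\phi_tf=u_t+\frac1D.\label{eq:u}
\end{equation}
Since $u_{t+1}\ge0$ also after an alarm, averaging over $U_{t+1}$ alone gives
\begin{equation}
\Exp_{U_{t+1}}\big[\ind{\text{alarm at }t+1}+u_{t+1}\big]\ge\phi_t(\xi_{t+1}).
\label{eq:step}
\end{equation}

The following lemma is the basis of Sections~\ref{sec:lorden} and \ref{sec:k}.
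For $k=1$ we read $p=f_\infty$ and $\ccP_1=\ccP$.

\begin{lemmaA}
Let $f^1,\ldots,f^K$ be pdfs, let $w_1,\ldots,w_K\ge0$, and put
$F_i=(f^i)^{\otimes k}$ and $F=\sum_iw_iF_i$. There is a law $\Pro\in\ccP_k$ such
that, for every rule $T$ with all $D_i=\cJ^{f^i}_{\rm L}(T)$ finite and every $n$,
\begin{equation}
\Exp_{\Pro}[N_n]\ge n\Big\{\sum_{i=1}^K\frac{w_i}{D_i}-\int(F-p)^+\Big\}-1.
\label{eq:key}
\end{equation}
\end{lemmaA}

\begin{proof}
\emph{Construction of the law.} Let $a=\min\{1,p/F\}$, with $a=1$ where $F=0$.
Then $a>0$, $Fa=\min\{F,p\}$ and $F(1-a)=(F-p)^+$. Divide $p$ into the nonnegative
parts
$$
m_i=w_iF_i\,a\quad(1\le i\le K),\qquad m_0=p-Fa.
$$
Let $x$ denote a string of $k-1$ observations (empty if $k=1$) and $y$ a single
observation. For $0\le i\le K$ define
$$
m_i^-(x)=\int m_i(y,x)\,dy,\qquad m_i^+(x)=\int m_i(x,y)\,dy.
$$
Our assumption on the marginals of $p$ says that $\sum_im_i^-=\sum_im_i^+$. Put
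$b_0=0$ and, for $i\ge1$,
$$
b_i(x)=\int a(x,y)f^i(y)\,dy\in(0,1],\qquad v_i(x)=w_i(f^i)^{\otimes(k-1)}(x).
$$
For $i\ge1$ we have $m_i^+=b_iv_i$ and $m_i^-\le v_i$. Therefore the functions
$r_i=m_i^+-b_im_i^-$, $0\le i\le K$, are nonnegative, and
\begin{equation}
\sum_{i=0}^Kr_i=\sum_{i=0}^K(1-b_i)m_i^-.\label{eq:balance}
\end{equation}

We generate the observations together with labels $Z_t\in\{0,\ldots,K\}$. Write
$X_t=(\xi_{t-k+2},\ldots,\xi_t)$. Start with $(Z_0,\xi_{-k+1},\ldots,\xi_0)$
distributed with density $m_i$ on $\{Z_0=i\}$; the rule does not see these initial
values. Pass from $t$ to $t+1$ in two steps.
\begin{enumerate}
\item If $Z_t=i$, keep this label with probability $b_i(X_t)$. Otherwise draw
$Z_{t+1}=j$ with probability proportional to $r_j(X_t)$, $0\le j\le K$.
\item If $Z_{t+1}=j$, draw $\xi_{t+1}$ from the pdf $m_j(X_t,\cdot)/m_j^+(X_t)$.
\end{enumerate}

Suppose $(Z_t,\xi_{t-k+1},\ldots,\xi_t)$ has density $m_i$. Then $(Z_t,X_t)$ has
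density $m_i^-$. By \eqref{eq:balance}, $(Z_{t+1},X_t)$ has density
$b_im_i^-+r_i=m_i^+$. Hence $(Z_{t+1},X_t,\xi_{t+1})$ again has density $m_i$. This
computation also shows that a vanishing normalizing constant is met with
probability zero. We have thus obtained a stationary Markov chain. Since
$\sum_im_i=p$, the law $\Pro$ of its observations lies in $\ccP_k$. Its
finite-dimensional distributions have densities.

\emph{Counting the alarms.} Fix $i\ge1$, and define $u_t,\phi_t$ with $f=f^i$ and
$D=D_i$. Condition on the observations, labels and $U$'s up to time $t$, and on
$Z_{t+1}=i$. The pdf of $\xi_{t+1}$ is then $a(X_t,\cdot)f^i/b_i(X_t)$. By
\eqref{eq:u},
\begin{equation}
\int\phi_t\,a(X_t,\cdot)f^i
=u_t+\frac1{D_i}-\big(1-b_i(X_t)\big)
+\int(1-\phi_t)\big(1-a(X_t,\cdot)\big)f^i,\label{eq:identity}
\end{equation}
and the last integral is nonnegative. Let $V_t^i=\Exp_{\Pro}[u_t\ind{Z_t=i}]$.
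From \eqref{eq:step} and \eqref{eq:identity},
\begin{multline*}
\Pro(\text{alarm at }t+1,\,Z_{t+1}=i)+V_{t+1}^i\\
\ge\Exp_{\Pro}\Big[\frac{u_t\,\ind{Z_{t+1}=i}}{b_i(X_t)}\Big]
+\Exp_{\Pro}\Big[\frac{D_i^{-1}-1+b_i(X_t)}{b_i(X_t)}\,\ind{Z_{t+1}=i}\Big].
\end{multline*}
Both terms are finite, because
$\Exp_{\Pro}[\ind{Z_{t+1}=i}/b_i(X_t)]=\int v_i=w_i$.

The first term is at least $V_t^i$. Indeed $u_t\ge0$, and on $\{Z_t=i\}$ the
conditional probability of $Z_{t+1}=i$ given the past is at least $b_i(X_t)$. Since
$(Z_{t+1},X_t)$ has density $b_iv_i$, the second term equals
$$
\int v_i\Big(\frac1{D_i}-1+b_i\Big)=\frac{w_i}{D_i}-\int w_iF_i(1-a).
$$
Now sum over $1\le i\le K$ and $0\le t<n$. The $V_t^i$ telescope, with $V_0^i\ge0$
and $\sum_iV_n^i\le1$. Discarding the alarms raised under label 0, we obtain
\eqref{eq:key}.
\end{proof}

\vskip0.2cm
\textsc{Proof of Theorem \ref{th:saddle}.}
Apply the construction of Lemma~A with $k=K=1$, $f^1=f_0$ and $w_1=1/\nu$. Then
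$$
m_1=\theta e_1,\quad m_0=(1-\theta)e_0,\quad b_1=1-\varepsilon,\quad
r_1=\theta\varepsilon,\quad r_0=1-\theta,
$$
so the resulting law is $\Pro^*$. We may assume $D=\cJ_{\rm L}(T)<\infty$. By
\eqref{eq:key},
$$
\frac1\gamma\ge\cR_{\Pro^*}(T)\ge\frac1\nu\Big(\frac1D-\varepsilon\Big).
$$
In view of \eqref{eq:param}, this is $1/D\le\beta$. The test $\TS$ has delay
$1/\beta$ and rate $1/\gamma$ under every law in $\ccP$, so it is optimum.

For uniqueness, let $D=1/\beta$ and define
$$
s(H)=\int h(H,y)\,e_0(y)\,dy
+\frac1D\int\big(1-h(H,y)\big)\big(f_0(y)-\nu f_\infty(y)\big)^+dy.
$$
All four transition probabilities of $\{Z_t\}$ are positive; call the smallest
$\kappa$. In the proof of Lemma~A we discarded the alarms under label 0 and the
last integral in \eqref{eq:identity}. We now retain both. Using
$1-\phi_t\ge(1-h(H_t,\cdot))/D$ and $b_1\le1$, we find
\begin{equation}
\Exp_{\Pro^*}[N_n]\ge\frac n\gamma-1+\kappa\sum_{t<n}\Exp_{\Pro^*}[s(H_t)].
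\label{eq:slack}
\end{equation}
Given the past, each observation has a pdf no smaller than
$\kappa(e_0+e_1)\ge\kappa f_\infty$. Therefore, for $j\ge0$,
$$
\Exp_{\Pro^*}[s(H_{t+j})]\ge\Pro^*(\text{alarm at }t)\,\kappa^jS_j,\qquad
S_j=\Exp_\infty\big[s(\xi_1,\ldots,\xi_j)\ind{T>j}\big].
$$
The sum in \eqref{eq:slack} is thus at least
$\kappa^jS_j\Exp_{\Pro^*}[N_{n-j-1}]\ge\kappa^jS_j\{(n-j-1)/\gamma-1\}$. It follows
that $\cR_{\Pro^*}(T)\ge(1+\kappa^{j+1}S_j)/\gamma$, which forces $S_j=0$ for every
$j$. Since $e_0>0$ wherever $f_0<\nu f_\infty$, we conclude that,
$\Pro_\infty$-a.s.\ on $\{T>j\}$, the rule continues when $\ell_{j+1}<\nu$ and stops
when $\ell_{j+1}>\nu$. Ties have probability zero, so $T=\TS$.

Finally, the second eigenvalue of the transition matrix is
$\lambda=(1-r)(1-\varepsilon)$. Let $A\in\ccF_t$ and
$B\in\sigma\{\xi_s:s\ge t+n\}$. By the Markov property, the covariance of their
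indicators equals that of $\Pro^*(A|Z_t)$ and $\Pro^*(B|Z_{t+n})$. Its modulus is
therefore at most $\mathrm{Cov}(Z_t,Z_{t+n})=\theta(1-\theta)\lambda^n$. As
$\theta\le1/\nu$, this gives \eqref{eq:mix}.\qed

\vskip0.2cm
\textsc{Proof of Theorem \ref{th:complete}.}
We argue for general $k$, since Theorem~\ref{th:k} needs the same statement. Let
$T$ satisfy the constraint in \eqref{eq:problemk}. Let $\ccG$ be the set of
functions $g$ of $k$ observations with $0\le g\le1$ and $\int gp\le1/\gamma$. It is
a convex, weak$^*$ compact subset of $L^\infty$. We claim that some $g\in\ccG$
satisfies
\begin{equation}
\int gf^{\otimes k}\ge\frac1{\cJ^f_{\rm L}(T)}\quad\text{for every pdf }f.
\label{eq:claim}
\end{equation}
For $k=1$ this is the theorem.

Each inequality in \eqref{eq:claim} defines a weak$^*$ closed subset of $\ccG$. By
compactness it suffices to satisfy finitely many of them, say for
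$f^1,\ldots,f^K$, and we may assume that the delays $D_i$ are finite. Take any
$w_i\ge0$ and let $F=\sum_iw_iF_i$. For each $\nu>0$, Lemma~A with weights $w_i/\nu$
gives
\begin{equation}
\sum_i\frac{w_i}{D_i}\le\frac\nu\gamma+\int(F-\nu p)^+.\label{eq:dual}
\end{equation}

By the Neyman--Pearson lemma there are $\nu^*\ge0$ and $g_w\in\ccG$ with
$\int g_wp=1/\gamma$, such that $g_w=1$ on $\{F>\nu^*p\}$ and $g_w=0$ on
$\{F<\nu^*p\}$. At $\nu=\nu^*$ the right-hand side of \eqref{eq:dual} equals
$\int g_wF$. Letting $\nu\downarrow\nu^*$ we conclude that
\begin{equation}
\sum_i\frac{w_i}{D_i}\le\max_{g\in\ccG}\sum_iw_i\int gF_i
\quad\text{for all }w_1,\ldots,w_K\ge0.\label{eq:support}
\end{equation}

The set $\{(\int gF_1,\ldots,\int gF_K):g\in\ccG\}$ is compact and convex. If it
were disjoint from the closed orthant $\{x:x_i\ge1/D_i\text{ for all }i\}$, a
hyperplane would separate the two strictly. The normal vector $w$ pointing toward
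the orthant would be nonnegative, contradicting \eqref{eq:support}. This proves
\eqref{eq:claim}.\qed

\vskip0.2cm
\textsc{Proof of Theorem \ref{th:multi}.}
The map $g\mapsto\inf_{f\in\ccQ}\int gf$ is weak$^*$ upper semicontinuous, so it
attains its maximum on $\ccG$. By Theorem~\ref{th:complete}, the infimum in
\eqref{eq:multi} may be restricted to the tests $\TS_g$ with $g\in\ccG$. For these
the criterion equals $1/\inf_{f\in\ccQ}\int gf$, which proves i).

For ii), let $\bar f$ be the mixture. Any $g'\in\ccG$ satisfies
$$
\inf_{f\in\ccQ}\int g'f\le\int g'\bar f\le\int g\bar f=\inf_{f\in\ccQ}\int gf,
$$
so $g$ is a maximizer.\qed

\vskip0.2cm
\textsc{Proof of Theorem \ref{th:pollak}.}
Take $f^1,\ldots,f^K$ with $D_i=\Exp_0^{f^i}[T]<\infty$ and weights $w_i\ge0$. Let
$F=\sum_iw_if^i$ and $a=\min\{1,f_\infty/F\}$. It is enough to find
$\Pro\in\overline{\ccP}$ with
\begin{equation}
\cR_{\Pro}(T)\ge\sum_i\frac{w_i}{D_i}-\int(F-f_\infty)^+.\label{eq:key0}
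\end{equation}
Indeed, rescaling the weights then yields \eqref{eq:dual} for the present $D_i$,
and the rest of the proof of Theorem~\ref{th:complete} applies unchanged.

Run $T$ on i.i.d.\ samples from $f^i$, and mark each sample $\xi$ independently
with probability $1-a(\xi)$. Define a finite measure on strings by
$$
Q(\cdot)=\sum_i\frac{w_i}{D_i}\,
\Pro_0^{f^i}\big((\xi_1,\ldots,\xi_T)\in\cdot\,,\ \text{none of these is marked}\big),
$$
and let $|Q|$ be its total mass. By Wald's identity, the expected number of marks
up to $T$ is $D_i\int f^i(1-a)$. Hence $|Q|$ is at least the right-hand side of
\eqref{eq:key0}, and we may assume $|Q|>0$.

Let $M(B)$ be the $Q$-integral of the number of entries of the string that lie in
$B$. Counting all unmarked samples in $B$ up to $T$ and using Wald's identity
again,
$$
M(B)\le\sum_iw_i\int_Bf^ia\le\int_Bf_\infty.
$$
In particular, the total mass $|M|$ lies in $(0,1]$.

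Define $\Pro$ as follows. With probability $|M|$, concatenate independent strings
of law $Q/|Q|$; their mean length is $|M|/|Q|$. With probability $1-|M|$, draw
i.i.d.\ samples from the distribution $B\mapsto(\int_Bf_\infty-M(B))/(1-|M|)$. By the
renewal-reward theorem, the long-run marginal of the first component is $M/|M|$.
Thus $\Pro\in\overline{\ccP}$. Since $T$ is nonrandomized, in the first component it
raises an alarm exactly at the end of each string. Therefore
$\cR_{\Pro}(T)\ge|M|\cdot|Q|/|M|=|Q|$, which gives \eqref{eq:key0}.\qed

\vskip0.2cm
\textsc{Proof of Theorem \ref{th:first}.}
Let $w=1/\nu<1$ and consider the pdf
$\tilde e=\min\{f_0,\nu f_\infty\}+\varepsilon e_0$. From \eqref{eq:param} and
\eqref{eq:e} we have $w\tilde e+(1-w)e_0=f_\infty$.

We build a law $\Pro$ step by step. At each $t\ge0$ we select an event $B_t$ of
probability $w$, determined by the past and by auxiliary uniform variables. We draw
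$\xi_{t+1}$ from $\tilde e$ on $B_t$ and from $e_0$ otherwise, so that its pdf is
$f_\infty$. Write $s_t=\Pro(T>t)$ and $C_t=B_t\cap\{T>t\}$, with
$C_{-1}=\varnothing$. The auxiliary variables allow us to choose $B_t$ so that
$$
C_t\supset C_{t-1}\cap\{T>t\},\qquad\Pro(C_t)=\min\{w,s_t\}.
$$

Define $u_t,\phi_t$ with $f=f_0$ and $D=1/\beta$. By \eqref{eq:u},
$\int\phi_t\tilde e\ge u_t+\beta-\varepsilon=u_t+\nu/\gamma$. Put
$W_t=1-s_t+\Exp_{\Pro}[u_t\mathbf 1_{C_t}]$. Then
$$
W_{t+1}\ge1-s_t+\Exp_{\Pro}[\phi_t(\xi_{t+1})\mathbf 1_{C_t}]
\ge W_t+\frac\nu\gamma\min\{w,s_t\},
$$
and $0\le W_t\le1-(s_t-w)^+$. Summing the increments gives
$\sum_t\min\{w,s_t\}\le\gamma/\nu$. If $s_t>w$, all earlier increments are at least
$1/\gamma$, so that $s_t-w\le1-W_t\le1-t/\gamma$. Consequently
\begin{equation}
\cA(T)\le\sum_{t\ge0}s_t\le\frac\gamma\nu+\Sigma,\qquad
\Sigma=\sum_{t\ge0}\Big(1-\frac t\gamma\Big)^+
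\in\Big[\frac\gamma2,\frac\gamma2+1\Big].\label{eq:first}
\end{equation}
By the union bound, $\cA(\TS)\ge\Sigma\ge\gamma/2$. The first assertion follows.

Now write $\beta(\gamma)$ for the power in \eqref{eq:param}. The Shewhart test with
$\gamma=2\Gamma$ has $\cA\ge\Gamma$. Fix $\delta\in(0,1)$ and apply \eqref{eq:first}
with $\gamma'=2(1-\delta)\Gamma$. Since $\nu\to\infty$, for large $\Gamma$ every
nonrandomized rule with delay at most $1/\beta(\gamma')$ has $\cA(T)<\Gamma$. The
power of the most powerful test is a concave function of the level, so
$1/\beta(\gamma')\ge(1-\delta)/\beta(2\Gamma)$. As $\delta$ is arbitrary, the second
assertion follows.\qed

\vskip0.2cm
\textsc{Proof of Theorem \ref{th:k}.}
The first inequality in i) is \eqref{eq:claim}. It implies $\cJ_k^*\ge1/\beta_k$.

For the upper bounds, divide the post-change observations into consecutive blocks
of length $n+k-1$. The blocks are independent of each other and of the past, and
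each contains $n$ complete windows. Let $S$ be the number of these windows for
which the event $A_t$ occurs. Whatever the history, the conditional delay of $\TM_g$
is at most $(n+k-1)/\Pro_0(S>0)$. Taking $n=1$, for any post-change pdf, gives the
second inequality in i) and the bound $k/\beta_k$ in \eqref{eq:kbounds}.

For general $n$ we have $\Exp_0[S]=n\beta_k$. Events $A_s,A_t$ with $|s-t|\ge k$ are
independent, so $\Exp_0[S^2]\le n\beta_k(1+2\rho)+n^2\beta_k^2$. By the
Cauchy--Schwarz inequality, $\Pro_0(S>0)\ge n\beta_k/(1+2\rho+n\beta_k)$. Hence
$$
\cJ_{\rm L}(\TM_g)\le\frac1{\beta_k}\Big(1+\frac{k-1}n\Big)(1+2\rho+n\beta_k).
$$
For $n=\lceil\sqrt{k/\beta_k}\,\rceil$ we have $(k-1)/n\le\sqrt{k\beta_k}$ and
$n\beta_k\le2\sqrt{k\beta_k}$, which completes \eqref{eq:kbounds}.\qed

\begin{thebibliography}{99}
\small
\bibitem{CGSS} H. Chen, A. Gupta, Y. Sun and N. Shroff (2023). Model-free change
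point detection for mixing processes. arXiv:2312.09197.

\bibitem{JB} R. A. Johnson and M. Bagshaw (1974). The effect of serial correlation
on the performance of CUSUM tests. \emph{Technometrics} \textbf{16}, 103--112.

\bibitem{Lai74} T. L. Lai (1974). Control charts based on weighted sums.
\emph{Ann. Statist.} \textbf{2}, 134--147.

\bibitem{Lai98} T. L. Lai (1998). Information bounds and quick detection of
parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory}
\textbf{44}, 2917--2929.

\bibitem{Lorden} G. Lorden (1971). Procedures for reacting to a change in
distribution. \emph{Ann. Math. Statist.} \textbf{42}, 1897--1908.

\bibitem{M86} G. V. Moustakides (1986). Optimal stopping times for detecting
changes in distributions. \emph{Ann. Statist.} \textbf{14}, 1379--1387.

\bibitem{M14} G. V. Moustakides (2014). Multiple optimality properties of the
Shewhart test. \emph{Sequential Anal.} \textbf{33}, 318--344. Section and theorem
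numbers refer to arXiv:1401.3408.

\bibitem{M15} G. V. Moustakides (2015). Optimum Shewhart tests for Markovian data.
\emph{Proc. 53rd Allerton Conference on Communication, Control and Computing}.

\bibitem{Pollak} M. Pollak (1985). Optimal detection of a change in distribution.
\emph{Ann. Statist.} \textbf{13}, 206--227.

\bibitem{PK} M. Pollak and A. M. Krieger (2013). Shewhart revisited.
\emph{Sequential Anal.} \textbf{32}, 230--242.

\bibitem{Ramdas} A. Ramdas (2026). A complete characterization of sequential
testability and change detectability in i.i.d.\ models. arXiv:2609.05752.

\bibitem{Shewhart} W. A. Shewhart (1931). \emph{Economic Control of Quality of
Manufactured Product}. Van Nostrand, New York.

\bibitem{Shiryaev} A. N. Shiryaev (1963). On optimum methods in quickest detection
problems. \emph{Theory Probab. Appl.} \textbf{8}, 22--46.

\bibitem{TH} A. Tajer and J. Heydari (2026). Probability-maximizing change
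detection: finite-window optimality. arXiv:2609.02570.

\bibitem{TBKN} A. G. Tartakovsky, N. R. Berenkov, A. E. Kolessa and
I. V. Nikiforov (2021). Optimal sequential detection of signals with unknown
appearance and disappearance points in time. arXiv:2102.01310.

\bibitem{UVM} J. Unnikrishnan, V. V. Veeravalli and S. P. Meyn (2011). Minimax
robust quickest change detection. \emph{IEEE Trans. Inform. Theory} \textbf{57},
1604--1614.

\bibitem{VW} V. Vovk and R. Wang (2021). E-values: calibration, combination and
applications. \emph{Ann. Statist.} \textbf{49}, 1736--1754.

\bibitem{Wang} R. Wang (2025). The only admissible way of merging arbitrary
e-values. \emph{Biometrika} \textbf{112}.
\end{thebibliography}

\end{document}
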